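# Gaussian Data Privacy Under Online Linear Function Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds a standard Gaussian vector in $\mathbb R^n$. Linear queries of variance at most one arrive in sequence, and each must be answered on arrival with mean-square error at most $\rho$, where $0<\rho\le 1/2$. Privacy is the minimum mean-square error in estimating the data from all the responses. Suppose that a user who knew the queries in advance could retain privacy at least $n-k$, for an integer $1\le k\le n/2$. We ask how much privacy can be guaranteed without that knowledge. With $J=k\ln\frac{n}{k\rho}$, the answer is $n^2/(n+J)$ up to absolute constant factors. It is $(1+o(1))\,n^2/J$ when $J/n\to\infty$ and $k/n\to0$, and it is $n-(1+o(1))\,\pi^{-2}J\ln^2(n/J)$ when $J/n\to0$. Thus, queries that cost one unit of privacy offline can cost $(1+o(1))\pi^{-2}\ln^3 n$ units online at fixed $\rho$, and nearly all $n$ units as $\rho\to0$. The converses apply to arbitrary randomized responses and use only scalar queries. The matching schemes are explicit and Gaussian.

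## I. Introduction

A user holds data $X\sim\mathcal N(\mathbf 0,I_n)$ and must let a querier recover a linear function $AX$ with mean-square error at most $\rho$. Nageswaran [1] found the largest minimum mean-square error (MMSE) about $X$ that such a response can leave. The optimal response is fitted to the singular vectors of $A$. Several queries known together can likewise be served by one jointly fitted release. Suppose instead that they arrive one at a time. A response cannot be withdrawn, and it may prove to be slightly misaligned with what is asked later. *How much privacy does the user lose by not knowing the next query?*

We answer this question for queries of variance at most one and $0<\rho\le1/2$. Consider all finite query sequences for which an informed user can retain privacy at least $n-k$, where $1\le k\le n/2$ is an integer. Theorem 1 determines, up to absolute constant factors, both the privacy that an online user can guarantee and the amount that is lost. It also gives the exact leading constants in two opposite regimes. Two consequences stand out.

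- For fixed $n$ and $k$, online privacy tends to zero at the rate $1/\ln(1/\rho)$ as $\rho\to0$. For $k=1$, a querier can extract nearly all of $X$ by asking questions that a single linear combination of its coordinates would have answered.
- For fixed $k$ and $\rho$, the optimal online loss is asymptotic to $k\pi^{-2}\ln^3n$ as $n\to\infty$. This is so even if no query asks for more than half of its variance to be explained.

The question arises whenever stored analog measurements are consulted repeatedly under an accuracy agreement. It is a composition problem for the privacy notion of [1], and we know of no earlier treatment of it. The multiple-response problem proposed in [1] is different: it concerns conditionally independent responses to one known query. For finite alphabets, Nageswaran and Narayan [2] mention an adversarial querier who varies the function, but leave it outside their scope. The attenuated Gaussian response used in [1] goes back to Wu and Verdú [3]. The reduction of Gaussian disclosure problems to error covariances, recalled in Lemma 2(a)–(c), is known from the signaling literature [4], [5].

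After this reduction, the user faces an online covering problem. It must maintain an increasing sequence of positive semidefinite matrices of small trace, all bounded above by $I_n$. The diagonal case is covered by the multiplicative updates of Buchbinder and Naor [6], with a logarithmic loss that does not depend on $\rho$. Other online semidefinite problems are studied in [7], [8].

The closest work comes from differential privacy. There, offline design under variance constraints is treated in [9]. Nikolov, Tang and Ullman [10] show that online matrix factorization competes with its offline optimum up to logarithmic factors; see [11] for adaptive queries. The method of [10] also maintains increasing matrices of small trace, but these have no upper bound. Our results show that the upper bound changes the answer: as $\rho\to0$ with $k=1$, the worst-case ratio of online to offline loss is at least $n-o(1)$.

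Several of our tools have known origins. The first achievability scheme is a Bregman projection for the log-determinant divergence, as in [12]. The second is a matrix analog of the updates in [6]. The factor $\pi^{-2}\ln^2$ is the square of the familiar constant for triangular truncation and prefix sums [13], [14]. Triangular truncation is also known to produce squared losses in matrix embedding and maximal inequalities [15], [16]. The new ingredients are those that deal with the upper bound $I_n$: a querying strategy that destroys privacy in every direction (Lemma 3 and Step 1), a prefix bound that grows with the number of accuracy scales (Lemma 4), and a determinant potential that matches it (Lemma 5).

Section II sets up the model, Section III states and proves the theorem, and Section IV interprets it. The lemmas are proved in the appendices.

## II. Preliminaries

Throughout, $X\sim\mathcal N(\mathbf 0,I_n)$, $0<\rho\le1/2$, and $k$ is an integer with $1\le k\le n/2$. We write $\preceq$ for the positive semidefinite order and $\lambda_1(D)\ge\lambda_2(D)\ge\cdots$ for the eigenvalues of a symmetric matrix $D$. Scalar functions act on symmetric matrices through their eigenvalues. We put $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. The symbol $\asymp$ denotes equality up to absolute positive constant factors.

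A *query* is a real matrix $A$ with $n$ columns such that $\operatorname{var}(AX)=\operatorname{tr}(AA^\top)\le1$. A random vector $Z$ is a *$\rho$-recoverable query response* ($\rho$-QR) for $A$ if
$$\mathbb E\big[\|AX-Z\|^2\big]\le\rho .$$
A query can be scaled down, so $\rho$ is the finest relative accuracy that may be demanded. In particular, for $a\in\mathbb R^n$ and $\tau>0$ with
$$\tau\ge\rho\|a\|^2, \tag{1}$$
the row $\sqrt{\rho/\tau}\,a^\top$ is a query. We refer to it as *asking $a$ with tolerance $\tau$*.

**Definition 1.** The *offline privacy* of a finite query sequence $\mathbf A=(A_1,\dots,A_T)$ is
$$\Pi_{\rm off}(\mathbf A)=\sup\ \operatorname{mmse}(X\,|\,Z_1,\dots,Z_T),$$
where the supremum is over all $P_{Z_1\cdots Z_T|X}$ such that each $Z_t$ is a $\rho$-QR for $A_t$. The sequence is *$k$-admissible* if $\Pi_{\rm off}(\mathbf A)\ge n-k$.

For $T=1$, offline privacy is the $\rho$-privacy of [1].

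**Definition 2.** An *online scheme* consists of a private random seed $U$, independent of $X$, and responses
$$Z_t=\zeta_t(X,U;A_1,\dots,A_t),\qquad t\ge1,$$
measurable in $(X,U)$, such that $Z_t$ is a $\rho$-QR for $A_t$ for every query sequence and every $t$.

The responses may be nonlinear and non-Gaussian, and their noise may be correlated across time.

**Definition 3.** *Online $\rho$-privacy* is
$$\Pi(n,k,\rho)=\sup_{\text{online schemes}}\ \ \inf_{k\text{-admissible }\mathbf A}\ \operatorname{mmse}(X\,|\,Z_1,\dots,Z_T).$$
The scheme may depend on $n,k,\rho$. The length of $\mathbf A$ is unrestricted.

Our aim is to evaluate $\Pi=\Pi(n,k,\rho)$ and the corresponding *loss* $n-\Pi$.

## III. Online $\rho$-Privacy

The answer is governed by the quantity
$$J=k\ln\frac{n}{k\rho}.$$

**Theorem 1.** *Let $1\le k\le n/2$ be an integer and let $0<\rho\le1/2$.*

*(a) Uniformly in $n,k,\rho$,*
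$$\Pi\asymp\frac{n^2}{n+J},\qquad n-\Pi\asymp\frac{nJ}{n+J}\,\ln^2\Big(e+\frac nJ\Big).$$

*(b) Along any sequence of parameters with $J/n\to\infty$ and $k/n\to0$,*
$$\Pi=(1+o(1))\,\frac{n^2}{J}.$$

*(c) As $L=\ln(n/J)\to\infty$, with an absolute implied constant,*
$$n-\Pi=\Big(1+O\Big(\frac{\ln L}{L}\Big)\Big)\frac{JL^2}{\pi^2}.$$

*All three statements remain true if only scalar queries, i.e., matrices with one row, are allowed.*

*Remarks:*

(i) The proof gives the explicit bound
$$\Pi\le\frac{7n\lceil n/k\rceil}{\lfloor\log_{16}(1/\rho)\rfloor},\qquad \rho\le\frac1{16}. \tag{2}$$
For $k=1$, it shows that $2T+1$ scalar queries reduce online privacy to at most $7n^2/T$ whenever $\rho\le16^{-T}$, while offline privacy is at least $n-1$.

(ii) If $\rho=0$, answering exactly is optimal both offline and online, and privacy $n-k$ is retained. By (2), online $\rho$-privacy is therefore discontinuous at $\rho=0$.

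(iii) For fixed $k$ and $\rho$, we have $J\sim k\ln n$ and $L\sim\ln n$. Part (c) then gives $n-\Pi\sim k\pi^{-2}\ln^3n$.

The proof uses four lemmas. The first translates the problem into matrices. Call $D$ *feasible* for $\mathbf A$ if $0\preceq D\preceq I$ and $\operatorname{tr}(A_tDA_t^\top)\le\rho$ for all $t$.

**Lemma 2.**

*(a) $\Pi_{\rm off}(\mathbf A)$ is the maximum trace of a feasible matrix.*

*(b) For an online scheme, the error covariance $D_t=\mathbb E[\operatorname{Cov}(X|Z_1,\dots,Z_t)]$ is a deterministic function of $A_1,\dots,A_t$, and*
$$I=D_0\succeq D_1\succeq\cdots\succeq0,\qquad \operatorname{tr}(A_tD_tA_t^\top)\le\rho. \tag{3}$$
*The privacy after $T$ queries is $\operatorname{tr}D_T$.*

*(c) Given any rule that assigns positive definite matrices $D_t=D_t(A_1,\dots,A_t)$ satisfying (3), there is a Gaussian online scheme whose privacy after $T$ queries is at least $\operatorname{tr}D_T$.*

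*(d) Every $k$-admissible sequence has a feasible $D_\circ\succ0$ with*
$$-\ln\det D_\circ\le J+2k,\qquad \big(\operatorname{tr}D_\circ^{1/2}\big)^2\ge n^2(1-k/n)^3. \tag{4}$$

The next two lemmas serve the converse. For $D\succeq0$, a vector $u$ and $\tau>0$, let
$$F(D,u,\tau)=\operatorname{tr}D-\frac{\|Du\|^2}{u^\top Du+\tau}.$$
This is the MMSE of a Gaussian vector with covariance $D$ after its inner product with $u$ is observed in Gaussian noise of variance $\tau$.

**Lemma 3.** *$F$ is nondecreasing in $D$, and $0\le\operatorname{tr}D-\lambda_1(D)\le F(D,u,\tau)\le\operatorname{tr}D$. If $\tau'>0$ and $\tau'+h^\top Dh\le\tau$, then*
$$\min_\pm F(D,u\pm h,\tau')\le F(D,u,\tau)-\frac{\|Dh\|^2}{u^\top Du+\tau}.$$

**Lemma 4.** *Let $N\ge1$, $\ell\ge1$ and $\beta=e^{-\ell/(2N)}$. With $e_j$ denoting the coordinate vectors of $\mathbb R^N$, put*
$$v_t=\sqrt{1-\beta^2}\,\sum_{j=1}^t\beta^{j-1}e_j,\qquad t=1,\dots,N. \tag{5}$$
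*If $v_tv_t^\top\preceq M\preceq I$ for all $t$, then for every $b\ge1$,*
$$\operatorname{tr}M\ge\frac{b}{b+1}\,\frac{\ell}{\pi^2}\,\ln_+^2\frac{N+1}{4b\ell}.$$

The last lemma serves achievability. Given $L>0$, put $\delta=e^{-L}$ and
$$\phi(s)=\begin{cases}4/\sqrt\delta,&0<s<\delta,\\ 1/\sqrt s,&\delta\le s\le1,\\ 3/s,&s>1.\end{cases}$$
For $x>0$, define
$$g(x)=\frac{\ln(x/\delta)}{L},\qquad r(x)=\int_0^\infty\frac{\phi(s)}{x+s}\,ds,\qquad f(x)=\frac{1-xg(x)}{r(x)}. \tag{6}$$
These functions are real-analytic. Moreover, $0\le g\le1$ on $[\delta,1]$, and $f(1)=0$.

**Lemma 5.** *Let $0\preceq M_\circ\prec I$ and $\delta I\preceq M\preceq I$. The potential*
$$\Phi(M)=\ln\det\big(I-M_\circ^{1/2}g(M)M_\circ^{1/2}\big)$$
*satisfies $\ln\det(I-M_\circ)\le\Phi(M)\le0$. If $B\succeq0$ and $\operatorname{tr}(BM)\le\operatorname{tr}(BM_\circ)$, then its derivative $\dot\Phi$ in the direction $\dot M=f(M)Bf(M)$ satisfies*
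$$-L(L+25)\,\dot\Phi\ \ge\ \operatorname{tr}\big(BM(I-Mg(M))\big)\ \ge\ \pi^2\operatorname{tr}\dot M. \tag{7}$$

*Proof of Theorem 1:* We prove two converse bounds, describe two schemes, and then compare them. In the converses, the queries may depend on the scheme but never on the realized responses.

**Step 1: A converse for large $J$.** Fix an online scheme. Divide the coordinates into $k$ blocks of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, to be queried one after another. Consider a block of size $m$. In this step all vectors are supported on that block, and error covariances are restricted to it.

A *run* has parameters $\eta\in(0,1)$, $K,\gamma>0$, and integers $1\le p\le m$ and $T\ge1$. It starts from a vector $u_0$ and a scale $\sigma_0$, at a moment when the error covariance is at most $\gamma I$. Put $\sigma_t^2=(1-\eta)^t\sigma_0^2$. For $t=0,\dots,T$, proceed as follows.

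1. Ask $u_t$ with tolerance $K\sigma_t^2$. Let $D_t$ be the resulting error covariance. Stop if $t=T$.
2. Choose a unit vector $\xi_t$ in the span of the top $p$ eigenvectors of $D_t$, orthogonal to the preceding $\min\{t,p-1\}$ vectors $\xi_s$ of this run.
3. Set $u_{t+1}=u_t\pm\sqrt\eta\,\sigma_t\xi_t$, with the sign that minimizes $F(D_t,u_{t+1},\gamma\sigma_{t+1}^2)$.

Write $F_t=F(D_t,u_t,\gamma\sigma_t^2)$. The increment $h=\sqrt\eta\,\sigma_t\xi_t$ satisfies
$$h^\top D_th\le\gamma\sigma_t^2-\gamma\sigma_{t+1}^2,\qquad \|D_th\|^2\ge\eta\sigma_t^2\lambda_p(D_t)^2 .$$
Also, $u_t^\top D_tu_t\le K\sigma_t^2$ and $D_{t+1}\preceq D_t$ by (3). Lemma 3 therefore gives
$$F_{t+1}\le F_t-\frac{\eta}{K+\gamma}\,\lambda_p(D_t)^2. \tag{8}$$
Any $p$ consecutive increments are orthogonal. Summing them in groups of $p$ gives
$$\|u_{t'}-u_t\|\le\frac{\sigma_t}{1-(1-\eta)^{p/2}},\qquad t\le t'\le T. \tag{9}$$
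We also use the following fact, valid for $c>0$:
$$x_{t+1}\le x_t-c\,(x_t)_+^2\ \text{ for }0\le t<T\quad\Longrightarrow\quad x_T\le\frac1{cT}. \tag{10}$$
Indeed, if $x_T>0$, then all the $x_t$ are positive and $1/x_{t+1}-1/x_t\ge c$.

The *first run* starts from $u_0=0$ and $\sigma_0=1$, with $\eta=3/4$, $p=1$, $K=4$, $\gamma=1$ and $T=2T_1$. By (8),
$$F_{t+1}\le F_t-\lambda_1(D_t)^2/7 .$$
Since $F_t\le m\lambda_1(D_t)$, (10) yields $F_{T_1}\le7m^2/T_1$. Summing over the remaining $T_1$ steps gives $T_1\lambda_1(D_{2T_1})^2/7\le F_{T_1}$. Hence
$$\lambda_1(D_{2T_1})\le 7m/T_1. \tag{11}$$

An optional *second run* starts from the final vector and scale of the first. Fix $\eta\in(0,1/2)$, and choose $p=p(\eta)$ so that $(1-(1-\eta)^{p/2})^{-2}\le1+\eta$. Assume $m\ge p$, and take $K=1+\eta$, $T=T_2$ and $\gamma=7m/T_1$. This value of $\gamma$ is permitted by (11). Now $F_t\le\operatorname{tr}D_t\le p\gamma+m\lambda_p(D_t)$. Applying (8) and (10) to $x_t=F_t-p\gamma$, we get
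$$\operatorname{tr}D_{T_2}\le F_{T_2}+\gamma\le\frac{(1+\eta+\gamma)m^2}{\eta T_2}+(p+1)\gamma. \tag{12}$$

We next check that these queries are allowed and that the sequence is $k$-admissible. Let $\sigma=4^{-T_1}$ be the scale at the end of the first run. From its step $t$ onward, the first run moves the vector by at most $2(\sigma_t-\sigma)$. By (9), the second run moves it by at most $2\sigma$. All queried vectors thus have norm at most $2$. So (1) holds for the first run alone if $16^{-T_1}\ge\rho$, and for both runs if
$$16^{-T_1}(1-\eta)^{T_2}\ge4\rho. \tag{13}$$
Let $u_*$ be the last vector asked in the block. The same estimates and (9) give $\|u_t-u_*\|^2\le K\sigma_t^2$ in either run. Let $D_*$ be the projection onto the orthogonal complement of the $k$ last vectors, one from each block. Then $\operatorname{tr}D_*\ge n-k$, and
$$u_t^\top D_*u_t=(u_t-u_*)^\top D_*(u_t-u_*)\le K\sigma_t^2 .$$
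Thus $D_*$ is feasible, and the whole sequence is $k$-admissible by Lemma 2(a).

Later queries cannot increase the error covariance of a block. Using only first runs, with $T_1=\lfloor\log_{16}(1/\rho)\rfloor$, and summing the bounds $7m^2/T_1$ over the blocks proves (2).

Now suppose $J/n\to\infty$ and $k/n\to0$. Put $\ell=\ln\frac1{4\rho}$. Since $J-k\ell=k\ln(4n/k)=O(n)$, we have $k\ell\sim J$. Also $m\sim n/k\to\infty$ and $\ell/m\to\infty$. For fixed $\eta$, use both runs with
$$T_1=\Big\lfloor\frac{\eta\ell}{\ln16}\Big\rfloor,\qquad T_2=\Big\lfloor\frac{(1-\eta)\ell}{-\ln(1-\eta)}\Big\rfloor .$$
Then (13) holds, $\gamma\to0$, and $(p+1)\gamma=o(m^2/\ell)$. Summing (12) over the blocks gives
$$\limsup\frac{J\,\Pi}{n^2}\le\frac{1+\eta}{1-\eta}\cdot\frac{-\ln(1-\eta)}{\eta}.$$
Letting $\eta\to0$, we obtain
$$\Pi\le(1+o(1))\,n^2/J. \tag{14}$$

**Step 2: A converse for small $J$.** We show that for all $\ell\ge1$ and $b\ge1$,
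$$n-\Pi\ge\min\Big\{\frac{ne^{-\ell}}{4\rho},\ \frac b{b+1}\,\frac{k\ell}{\pi^2}\,\ln_+^2\frac{n}{8bk\ell}\Big\}. \tag{15}$$
Fix an online scheme, and let $\Lambda$ be its supremal loss over $k$-admissible sequences. We may assume that $4\rho\Lambda/n\le e^{-\ell}$.

Set aside $k$ blocks of $N=\lfloor n/(2k)\rfloor$ coordinates. Call the other coordinates *spare*; there are at least $n/2$ of them. With $v_t$ as in (5), let $w=v_N/\|v_N\|$, and note that $\|v_N\|^2=1-e^{-\ell}$. For each block $i$, let $S_i$ be an $N\times N$ diagonal matrix of signs, all signs being independent and uniform.

Fix a finite set $\mathcal X\subset\mathbb R^N$. For $x\in\mathbb R^N$, let $x_{\le t}$ be $x$ with its coordinates after the $t$-th set to zero. The queries come in stages $(i,t)$, $1\le i\le k$, $1\le t\le N$, in lexicographic order. In stage $(i,t)$, for every nonzero $a=x_{\le t}$ with $x\in\mathcal X$, every spare coordinate $j$ and both signs, ask
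$$z=S_ia\pm\sqrt{2\rho}\,c\,e_j\quad\text{with tolerance}\quad\|z\|^2-c^2,\qquad\text{where } c=a^\top w .$$
Here $S_ia$ is placed in block $i$. Condition (1) holds because
$$(1-\rho)\|z\|^2\ge(1-\rho)(1+2\rho)c^2\ge c^2 .$$

In terms of $M=I-D$, this query demands $z^\top Mz\ge c^2$. Let $M_*$ be the projection onto the span of the $k$ vectors $S_iw$, each placed in its own block. It meets every demand with equality. So the sequence is $k$-admissible for every choice of signs.

Let $M$ be the scheme's matrix $I-D$ at the end of stage $(i,t)$, and let $M_{i,t}$ be its $i$-th diagonal block. Average the demands over $\pm$ and $j$. Since $\operatorname{tr}M\le\Lambda$, we obtain
$$a^\top S_iM_{i,t}S_i\,a\ge\Big(1-\frac{4\rho\Lambda}{n}\Big)c^2\ge\|v_N\|^2c^2=(x^\top v_t)^2,\qquad a=x_{\le t}. \tag{16}$$

The queries asked so far do not involve the last $N-t$ signs of $S_i$. Hence $\overline M_{i,t}=\mathbb E[S_iM_{i,t}S_i]$ is block diagonal with respect to the first $t$ and the last $N-t$ coordinates. Let $\overline M_i$ be the corresponding average at the end of the entire sequence. By (3) and (16), for all $x\in\mathcal X$ and all $t$,
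$$x^\top\overline M_ix\ \ge\ x^\top\overline M_{i,t}\,x\ \ge\ x_{\le t}^\top\overline M_{i,t}\,x_{\le t}\ \ge\ (x^\top v_t)^2 .$$
Moreover, $0\preceq\overline M_i\preceq I$, and $\operatorname{tr}\overline M_i\le\Lambda/k$ for some $i$.

The finite set $\mathcal X$ was arbitrary. By compactness, there is a single $N\times N$ matrix $\overline M$ with $\operatorname{tr}\overline M\le\Lambda/k$ and $v_tv_t^\top\preceq\overline M\preceq I$ for all $t$. Lemma 4 and the inequality $N+1\ge n/(2k)$ give (15).

**Step 3: A scheme for large $J$.** Write $B_t=A_t^\top A_t$. Starting from $D_0=I$, set
$$D_t^{-1}=D_{t-1}^{-1}+y_tB_t, \tag{17}$$
where $y_t\ge0$ is the least value for which $\operatorname{tr}(B_tD_t)\le\rho$. Such a value exists, since $D(y)=(D_{t-1}^{-1}+yB_t)^{-1}$ satisfies $\operatorname{tr}(B_tD(y))\le n/y$. By Lemma 2(c), this rule defines an online scheme.

Let the sequence be $k$-admissible, and take $D_\circ$ from Lemma 2(d). For $0\le y<y_t$,
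$$\frac{d}{dy}\Big[\operatorname{tr}\big(D_\circ D(y)^{-1}\big)+\ln\det D(y)\Big]=\operatorname{tr}(B_tD_\circ)-\operatorname{tr}(B_tD(y))\le0 .$$
Therefore $\operatorname{tr}(D_\circ D_T^{-1})+\ln\det D_T\le\operatorname{tr}D_\circ\le n$.

Put $\mu=\operatorname{tr}(D_\circ D_T^{-1})/n$. The arithmetic–geometric mean inequality gives $\ln\det(D_\circ D_T^{-1})\le n\ln\mu$. The Cauchy–Schwarz inequality gives $(\operatorname{tr}D_\circ^{1/2})^2\le n\mu\operatorname{tr}D_T$. Together with (4), these yield
$$\operatorname{tr}D_T\ge\frac{n(1-k/n)^3}{\mu},\qquad \mu-\ln\mu\le2+\frac Jn. \tag{18}$$

**Step 4: A scheme for small $J$.** Fix $L>0$ and $\delta=e^{-L}$, and let $f$ be as in (6). The user maintains a matrix $M$, initially $\delta I$. When $A_t$ arrives, it follows the flow
$$\dot M=f(M)\,B_t\,f(M) \tag{19}$$
for as long as $\operatorname{tr}(B_t(I-M))>\rho$. It then sets $D_t=I-M$.

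We verify that this rule is well defined. The vector field in (19) is smooth and $\dot M\succeq0$, so $M\succeq\delta I$ throughout. The function $f(x)^2/(1-x)$ is bounded on $[\delta,1)$. Hence $-\ln\det(I-M)$ grows at a bounded rate, and $M\prec I$ at all finite times. Further, $f(x)\ge(1-x)/r(\delta)$ on $[\delta,1]$. While the flow runs, the Cauchy–Schwarz inequality and $\operatorname{tr}B_t\le1$ therefore give
$$\operatorname{tr}\dot M\ge\frac{\operatorname{tr}(B_t(I-M)^2)}{r(\delta)^2}\ge\frac{\rho^2}{r(\delta)^2}.$$
Since $\operatorname{tr}M\le n$, the flow stops in finite time. So Lemma 2(c) applies.

Let the sequence be $k$-admissible, and put $M_\circ=I-D_\circ$. Whenever the flow runs,
$$\operatorname{tr}(B_tM)<\operatorname{tr}B_t-\rho\le\operatorname{tr}(B_tM_\circ).$$
We can thus integrate (7) over all the queries. By Lemma 5 and (4), the total decrease of $\Phi$ is at most $-\ln\det D_\circ\le J+2k$. Consequently, for every $L>0$,
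$$n-\Pi\le ne^{-L}+\frac{L(L+25)}{\pi^2}\,(J+2k). \tag{20}$$

**Step 5: Comparison of the bounds.** If $J/n\to\infty$, then (18) implies $\mu\le(1+o(1))J/n$. When also $k/n\to0$, this gives $\Pi\ge(1-o(1))n^2/J$. With (14), part (b) follows.

For part (c), let $L=\ln(n/J)$ and $\ell_0=J/k=\ln\frac n{k\rho}$. Since $\ell_0>1$, we have $L\le\ln(n/k)\le\ell_0$. In particular $2k\le2J/L$, and (20) gives
$$n-\Pi\le(1+O(1/L))\,JL^2/\pi^2 .$$
In (15), take $b=L$ and $\ell=\ell_0-\ln(4\ell_0L^2)$. For large $L$ we have $1\le\ell\le\ell_0$ and $\ell=\ell_0(1-O(\ln L/L))$. The first term of the minimum equals $JL^2$. The second is at least
$$\frac L{L+1}\,\frac{k\ell}{\pi^2}\,\big(L-\ln(8L)\big)^2=\Big(1-O\Big(\frac{\ln L}L\Big)\Big)\frac{JL^2}{\pi^2}.$$
This proves (c).

For the first assertion of (a), use $\mu-\ln\mu\ge\mu/2$ in (18) to obtain
$$\Pi\ge\frac{n^2}{32(n+J)} .$$
The matching upper bound follows from (2), $\Pi\le n$ and $J\le n+k\ln(1/\rho)$. When $\rho>1/16$, the last two inequalities suffice.

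By (c), the second assertion of (a) holds when $J\le c_0n$, for an absolute constant $c_0>0$. For $J>c_0n$, we must show that $n-\Pi$ is at least a constant multiple of $n$. Put $c_1=\min\{c_0/2,1/32\}$.

- If $k>c_1n$, ask $e_1,\dots,e_k$ with tolerance $\rho$. This sequence is $k$-admissible and forces a loss of at least $k/2$.
- If $k\le c_1n$, use (15) with $b=1$ and $\ell=c_1n/k$. The first term is $\frac k4e^{\ell_0-\ell}\ge\frac k4(\ell_0-\ell)\ge c_1n/4$. The second is at least $c_1n/(2\pi^2)$.

This proves (a). Every query used in the converses was scalar, which gives the final assertion. $\blacksquare$

*Remark:* The rule (17) does not use $k$. Neither does (19) if one takes $L=\ln n$, and its loss then obeys (20) for all $k$ simultaneously.

## IV. Discussion

We offer an informal reading of the theorem. An informed user can reveal $k$ directions very precisely at a cost of only $k$, because the MMSE loss in each direction saturates at one. The mutual information of such a release does not saturate, and $J/2$ is roughly its size. The online user pays according to this information. Each gain in precision may be demanded in a slightly different direction, and the differences between successive responses expose new parts of $X$.

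In Step 1, the normalized estimation error of $u_t^\top X$ behaves like an unstable linear system that the responses must keep bounded. Stabilization requires a minimum signal-to-noise ratio per step, much as in [17]. In total, precision of about $J$ spills into the other directions. Spread over $n$ directions, it leaves privacy of about $n^2/J$. When $J\ll n$, the querier also has room to use fresh coordinates within each scale, which produces the prefix-sum factor in part (c).

The querier's freedom to rotate its queries is essential. Suppose that every $A_t^\top A_t$ is diagonal, with entries $b_i$, and use the update of [6]. Start $M$ at the diagonal entries $m_i=k/n$, and while a query is unmet let $\dot m_i=b_im_i$ for each $i$ with $m_i<1$. If $m_i^*$ are the diagonal entries of $I-D$ for an optimal offline $D$, then
$$\sum_{i:\,m_i<1}b_im_i\le\sum_{i:\,m_i<1}b_im_i^*=\frac{d}{dy}\sum_im_i^*\ln m_i ,$$
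where $y$ is the time of the flow. The loss is therefore at most $k+k\ln(n/k)$ for every $\rho$. Neither the collapse of privacy nor the cubic logarithm occurs.

A fixed relaxation of accuracy does not prevent the collapse. Suppose that the online user is allowed error $\kappa\rho$, with $\kappa\ge1$, while the offline benchmark is held to $\rho$. Then $K$ becomes $\kappa K$ in (8), and (2) holds with $7\kappa$ in place of $7$.

Some questions remain. Outside the regimes of parts (b) and (c), Theorem 1 determines privacy and loss only up to constant factors. Does $\Pi/n$ converge when $k/n\to0$ and $J/n$ tends to a positive limit? For fixed $n$ and $k$, does $\Pi\ln(1/\rho)$ converge as $\rho\to0$? It would also be of interest to treat a general covariance of $X$, and queries that arrive in random order.

## Appendix A: Proof of Lemma 2

For any responses $Z_1,\dots,Z_T$, let $\hat X_t=\mathbb E[X|Z_1,\dots,Z_t]$ and $D_t=\operatorname{Cov}(X-\hat X_t)$. By orthogonality,
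$$D_{t-1}-D_t=\operatorname{Cov}(\hat X_t-\hat X_{t-1})\succeq0 .$$
Since $A_t\hat X_t$ is the MMSE estimate of $A_tX$,
$$\operatorname{tr}(A_tD_tA_t^\top)\le\mathbb E\big[\|A_tX-Z_t\|^2\big]\le\rho .$$
For an online scheme, the law of $(X,Z_1,\dots,Z_t)$ is determined by $A_1,\dots,A_t$. This proves (b). It also shows that $D_T$ is always feasible, which is one half of (a).

For the other half, let $D$ be feasible and put $M=I-D$. Let
$$Y=MX+(M-M^2)^{1/2}W,$$
where $W\sim\mathcal N(\mathbf 0,I)$ is independent of $X$. Then $X-Y$ is uncorrelated with $Y$, hence independent of it, and has covariance $D$. The responses $Z_t=A_tY$ are $\rho$-QRs and leave privacy at least $\operatorname{mmse}(X|Y)=\operatorname{tr}D$. The maximum in (a) exists by compactness.

For (c), let $W_1,W_2,\dots$ be independent standard Gaussian vectors, independent of $X$. The user forms
$$Y_t=(D_t^{-1}-D_{t-1}^{-1})^{1/2}X+W_t$$
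and releases $Z_t=A_t\,\mathbb E[X|Y_1,\dots,Y_t]$. Precisions of independent Gaussian observations add, so $\operatorname{Cov}(X|Y_1,\dots,Y_t)=D_t$. Hence $Z_t$ is a $\rho$-QR. The responses are functions of $Y_1,\dots,Y_T$, so they leave privacy at least $\operatorname{tr}D_T$.

For (d), take a feasible $D_*$ with $\operatorname{tr}D_*\ge n-k$. Put $\theta=k/n$ and
$$D_\circ=(1-\theta)D_*+\theta\rho I .$$
The matrix $\rho I$ is feasible because $\operatorname{tr}(A_tA_t^\top)\le1$, and so $D_\circ$ is feasible. For $x\in[0,1]$, convexity and $\theta\le1/2$ give
$$-\ln\big((1-\theta)x+\theta\rho\big)\le x\ln\frac1{1-\theta}+(1-x)\ln\frac1{\theta\rho}\le2\theta+(1-x)\frac Jk .$$
Summing over the eigenvalues of $D_*$ proves the first inequality in (4). The second follows from $\operatorname{tr}D_\circ^{1/2}\ge\sqrt{1-\theta}\,\operatorname{tr}D_*$. $\blacksquare$

## Appendix B: Proofs of Lemmas 3, 4, 5

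**Proof of Lemma 3:** Minimizing a quadratic in the vector $z$ shows that
$$F(D,u,\tau)=\min_z\Big\{\operatorname{tr}\big[(I-zu^\top)D(I-uz^\top)\big]+\tau\|z\|^2\Big\}.$$
Hence $F$ is nondecreasing in $D$. The stated bounds follow from $\|Du\|^2\le\lambda_1(D)\,u^\top Du$.

The larger of two fractions with positive denominators is at least the sum of their numerators divided by the sum of their denominators. Therefore
$$\max_\pm\frac{\|D(u\pm h)\|^2}{(u\pm h)^\top D(u\pm h)+\tau'}\ge\frac{\|Du\|^2+\|Dh\|^2}{u^\top Du+h^\top Dh+\tau'}\ge\frac{\|Du\|^2+\|Dh\|^2}{u^\top Du+\tau}.$$
Subtracting from $\operatorname{tr}D$ completes the proof. $\blacksquare$

**Proof of Lemma 4:** The vectors $v_t$ span $\mathbb R^N$, so $M$ is invertible. Put $H=M^{-1}-I\succeq0$. From $v_t^\top M^{-1}v_t\le1$ and $\|v_t\|^2=1-\beta^{2t}$, we get $v_t^\top Hv_t\le\beta^{2t}$. Let $V$ have columns $\beta^{-t}v_t$, and put $\Sigma=VV^\top/N$. Then
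$$\operatorname{tr}(H\Sigma)\le1. \tag{21}$$

Let $C$ have $\beta$ on the diagonal, $-1$ on the superdiagonal and zeros elsewhere. By (5), $VC=\sqrt{1-\beta^2}\,I$, so
$$\Sigma^{-1}=\frac{N}{1-\beta^2}\,C^\top C .$$
The matrix $C^\top C+e_1e_1^\top$ is tridiagonal Toeplitz, with diagonal entries $1+\beta^2$ and off-diagonal entries $-\beta$. Its eigenvalues are
$$(1-\beta)^2+4\beta\sin^2\frac{j\pi}{2(N+1)},\qquad j=1,\dots,N .$$
We also have
$$\frac{1-\beta}{1+\beta}=\tanh\frac{\ell}{4N}\le\frac\ell{4N},\qquad 1-\beta^2=2\beta\sinh\frac\ell{2N}\ge\frac{\beta\ell}N .$$
Monotonicity of eigenvalues now gives
$$\lambda_j(\Sigma)\ge\frac{\ell}{\ell^2/4+\pi^2j^2}\ge s_j^2,\qquad\text{where } s_j=\frac{\sqrt\ell}{\pi(j+\ell)} .$$

Work in an eigenbasis of $\Sigma$. By (21), $\sum_js_j^2H_{jj}\le1$. Also $M_{jj}\ge1/(M^{-1})_{jj}=1/(1+H_{jj})$. For an integer $1\le q<N$, the Cauchy–Schwarz inequality and comparison with integrals yield
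$$\operatorname{tr}M\ge\sum_{j>q}\frac1{1+H_{jj}}\ge\frac{\big(\sum_{j>q}s_j\big)^2}{1+\sum_{j>q}s_j^2}\ge\frac{\dfrac\ell{\pi^2}\ln^2\dfrac{N+1+\ell}{q+1+\ell}}{1+\dfrac{\ell}{\pi^2q}} .$$
The lemma is trivial if $N+1\le4b\ell$. Otherwise take $q=\lceil b\ell\rceil$. Then $q+1+\ell\le4b\ell$, so $q<N$, and $\ell/(\pi^2q)\le1/b$. The claim follows. $\blacksquare$

**Proof of Lemma 5:** Write $G=g(M)$. Since $0\preceq G\preceq I$,
$$0\prec I-M_\circ\preceq I-M_\circ^{1/2}GM_\circ^{1/2}\preceq I ,$$
which gives the bounds on $\Phi$. Differentiating,
$$-\dot\Phi=\operatorname{tr}(\Xi\dot G),\qquad \Xi=M_\circ^{1/2}\big(I-M_\circ^{1/2}GM_\circ^{1/2}\big)^{-1}M_\circ^{1/2}\succeq0. \tag{22}$$

We first bound $\dot G$ from below. The derivative of the matrix logarithm gives
$$\dot G=\frac1L\int_0^\infty(M+sI)^{-1}\dot M\,(M+sI)^{-1}\,ds .$$
We have $\dot M\succeq0$ and $\int_0^\infty\phi(s)^2ds=16+L+9$. So for every vector $z$, by the Cauchy–Schwarz inequality,
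$$\big\|\dot M^{1/2}r(M)z\big\|^2=\Big\|\int_0^\infty\phi(s)\,\dot M^{1/2}(M+sI)^{-1}z\,ds\Big\|^2\le L(L+25)\,z^\top\dot Gz .$$
Put $Q=I-MG$. This matrix is symmetric and equals $r(M)f(M)$. The last display says that
$$L(L+25)\,\dot G\succeq QBQ. \tag{23}$$

Next we bound $Q\Xi Q$ from below. The definition of $\Xi$ implies
$$\Xi=M_\circ+\Xi GM_\circ=M_\circ+M_\circ G\Xi .$$
Hence $\Gamma=G+G\Xi G\succeq0$ satisfies $\Gamma M_\circ=G\Xi$ and $M_\circ\Gamma M_\circ=\Xi-M_\circ$. Expanding,
$$\begin{aligned}0&\preceq(M-M_\circ)\Gamma(M-M_\circ)\\&=MGM+MG\Xi GM-MG\Xi-\Xi GM+\Xi-M_\circ\\&=Q\Xi Q+MGM-M_\circ .\end{aligned}$$
Combining this with (22), (23) and $\operatorname{tr}(BM_\circ)\ge\operatorname{tr}(BM)$, we get
$$-L(L+25)\,\dot\Phi\ge\operatorname{tr}(BQ\Xi Q)\ge\operatorname{tr}\big(B(M_\circ-MGM)\big)\ge\operatorname{tr}(BMQ).$$
This is the first inequality in (7).

For the second, let $x\in[\delta,1]$. Then
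$$\int_0^\delta\frac{\phi(s)\,ds}{x+s}\ge\frac{2\sqrt\delta}{x}\ge\int_0^\delta\frac{ds}{\sqrt s\,(x+s)}$$
and
$$\int_1^\infty\frac{\phi(s)\,ds}{x+s}\ge3\ln2>2\ge\int_1^\infty\frac{ds}{\sqrt s\,(x+s)} .$$
It follows that
$$r(x)\ge\int_0^\infty\frac{ds}{\sqrt s\,(x+s)}=\frac\pi{\sqrt x}.$$
Since $0\le1-xg(x)\le1$, we obtain $\pi^2f(x)^2\le x(1-xg(x))$. Therefore
$$\pi^2\operatorname{tr}\dot M=\pi^2\operatorname{tr}\big(Bf(M)^2\big)\le\operatorname{tr}(BMQ). \qquad\blacksquare$$
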